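# Learning-to-Communicate over a Lossy Link: A Threshold between Polynomial Time and NEXP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms for learning-to-communicate (LTC) rely on a baseline protocol that delivers observations after a short delay. In this paper, we ask what happens when the baseline link occasionally loses a packet. For $\gamma$-observable models with horizon $H$ and fixed state, action and observation spaces, we find a threshold when outages are $\Theta(\gamma^{-2}\log H)$ steps apart. Above it, near-optimal communication and control strategies can be computed in polynomial time, for arbitrary controlled dynamics. Below it, approximating the optimal value within $H^{1-\alpha}$ is NEXP-complete, even for two agents with a strictly quasi-classical information structure, and even though the fraction of shared observations tends to one. With independent outages, the problem is NEXP-complete at every constant loss rate $\delta>0$. For $\delta\le\gamma^2$, near-optimal strategies must in the worst case remember lost observations for $H^{\Theta(\delta/\gamma^2)}$ steps.

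## I. Introduction

In learning-to-communicate, a team of agents with partial observations decides both how to act and what to share at a cost. Liu, You and Zhang [1] recently studied this problem through its information structure (IS). They distinguish *baseline* sharing, which is fixed and free, from *additional* sharing, which is optimized. Under observability and further structural assumptions, they obtain quasi-polynomial algorithms for several quasi-classical (QC) baselines, such as delayed sharing.

Some baseline sharing is known to be necessary for tractability [2]. A real link, however, loses packets as well as delaying them. This leads to our question:

*How reliable must the baseline be for LTC to remain tractable?*

One might expect a small loss rate to be harmless. Under observability the Bayes filter forgets exponentially fast [3], so a lost observation soon says almost nothing about the state. We show that this expectation is wrong. If one agent's action might depend on a lost observation, the other may have to take that into account, and this dependence can propagate far back in time.

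**Contributions.** Fix the observability constant $\gamma$ and the sizes of the state, action and observation spaces.

(i) We show that approximate planning is NEXP-complete if the link fails once every $c\gamma^{-2}\ln H$ steps, or independently at any constant rate. The hard instances are strictly QC and satisfy the structural assumptions of [1, §III].

(ii) We give a polynomial-time algorithm if the link fails once every $26\gamma^{-2}\ln H$ steps or less often, or independently at rate $H^{-\Omega(1)}$. It allows any number of agents and does not need a QC IS.

(iii) At loss rate $\delta\le\gamma^2$, we show that remembering lost observations for $H^{\Theta(\delta/\gamma^2)}$ steps is necessary and sufficient, up to polylogarithmic factors. Thus polylogarithmic windows suffice exactly when $\delta=O(\ln\ln H/\ln H)$.

### I-A Related Work

**Complexity of decentralized control.** Planning in decentralized partially observable Markov decision processes (Dec-POMDPs) is NEXP-complete [4], also approximately [5] and with costly communication [6]. The semi-decentralized model of [7] allows unreliable links, and is NEXP-complete because it contains the case of no communication. The lower bounds closest to ours are the NP- and PSPACE-hardness results for observable models in [1, 2]. None of these results concerns a link that delivers almost everything. Without observability, one could simply pad a hard instance with uninformative shared steps. In our instances, every shared step is informative about the whole state.

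**Control over lossy links.** Kalman filtering with intermittent observations has a critical loss rate [8]. A dynamic program for joint communication and control over an erasure channel is given in [9]. We study how losses affect the computation and memory that a team needs.

**Techniques.** Our hardness proof starts from the PCP of Ben-Sasson and Viola [10]. Encoding a computation by a head that sweeps along a line is familiar from Hamiltonian complexity [11]. The backward propagation of rare disagreements resembles Rubinstein's electronic mail game [12]. Our algorithm combines the common-information approach [13] with finite-window beliefs [2, 3].

## II. Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\mathrm{TV}$ for total variation distance. The sizes of the state, joint action and joint observation spaces are $S$, $A$ and $O\ge2$.

### II-A LTC with Lossy Baseline Sharing

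An instance $\mathcal L$ has $n\ge2$ agents, a horizon $H$, an initial law $\mu_1$, transitions $\mathbb T_h$, emissions $\mathbb O_h$, and rewards $\mathcal R_h(s,a)\in[0,1]$. These are given as rational tables for each $h\in[H]$. There is also a price $\kappa\in(0,1]$ and a set $D\subseteq[H]$ of *outages*, independent of all other randomness. Step $h$ proceeds as follows.

1. **Baseline sharing.** Agent $i$ observes $o_{i,h}$, where $o_h\sim\mathbb O_h(\cdot\mid s_h)$, and everyone learns whether $h\in D$. If $h\notin D$, then $o_h$ becomes common information. Otherwise each $o_{i,h}$ is *lost*, meaning that it stays private.
2. **Additional sharing.** Using common information, the agents choose a set of lost observations, of any age, to make common. They pay $\kappa$ if the set is nonempty.
3. **Control.** Each agent chooses $a_{i,h}$ from her common and private information. The team receives $\mathcal R_h(s_h,a_h)$, and $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$. Actions that influence the transition become common information. Other actions are not recorded.

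Steps 2 and 3 incorporate Assumptions III.4 and III.5 of [1]. We consider two outage laws. Under $\mathrm{Per}(\ell)$, the outages are the multiples of $\ell$. Under $\mathrm{Ber}(\delta)$, each step is an outage independently with probability $\delta$.

**Assumption II.1** ($\gamma$-observability [1, 3]). For all $h$ and all distributions $b,b'$ on states, $\|\mathbb O_h^\top(b-b')\|_1\ge\gamma\|b-b'\|_1$.

This assumption is made throughout.

### II-B Solution Concepts and Information Structure

The *payoff* is reward minus communication cost. Let $J(g)$ be the expected total payoff of a deterministic joint strategy $g$, and let $J^*=\max_gJ(g)$. We call $g$ *$\epsilon$-team-optimal* if $J(g)\ge J^*-\epsilon$. The *$\epsilon$-planning problem* is to distinguish $J^*\ge v+\epsilon$ from $J^*\le v-\epsilon$, given $\mathcal L$ and $v$.

**Definition II.2.** For an integer $W\ge1$, a strategy is *$W$-forgetful* if, for every $h$, its actions at step $h$ do not depend on private observations from steps $t\le h-W$. It may use all common information.

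**Definition II.3.** An instance is *passive* if it has two agents, no action influences the state, the agents' observations are independent given the state, and each agent's own emission is $\gamma$-observable.

Under baseline sharing in a passive instance, nobody influences anybody. The IS is therefore strictly QC, and the common-information-based beliefs are strategy-independent. The non-degeneracy Assumption III.7 of [1] also holds.

## III. Hardness under Lossy Sharing

In this section, $\alpha\in(0,1)$, $\gamma\in(0,1/2]$ and $\kappa\in(0,1]$ are fixed rationals, and $c>0$ depends only on $\alpha$. All instances have three actions per agent, and state and observation spaces whose sizes are absolute constants.

**Theorem III.1** (Rare losses are hard). The $H^{1-\alpha}$-planning problem for passive instances is NEXP-complete under each of the following laws:

- (a) $\mathrm{Per}(\ell(H))$, for any polynomial-time computable $\ell$ with $1\le\ell(H)\le c\gamma^{-2}\ln H$ for large $H$;
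- (b) $\mathrm{Ber}(\delta)$, for any fixed rational $\delta\in(0,1]$.

By the time hierarchy theorem, these problems have no deterministic quasi-polynomial algorithm, unconditionally. This is consistent with [1], whose guarantees also require a small approximate model with tractable one-step problems.

**Theorem III.2** (Lost observations cannot be forgotten). For every $H\ge H_0(\alpha,\gamma,\kappa)$ and $\delta\in(0,\gamma^2]$, there is a passive instance under $\mathrm{Ber}(\delta)$ in which no $W$-forgetful strategy with $W<\frac14H^{c\delta/(2\gamma^2)}$ is $H^{1-\alpha}$-team-optimal.

We first show that a one-dimensional coloring problem is hard, and then hide it in the lost observations.

### III-A Local Coloring Systems

Let $\mathcal Q$ be the fixed finite set of head states listed in Appendix A. A *letter* consists of a bit, an optional *counter*, and an optional *head* with a state in $\mathcal Q$. Heads and counters are called *tokens*. Let $\Sigma$ be the set of letters, and let $|x|$ be the number of tokens in a word $x$. A word is *proper* if it has exactly one head and exactly one counter.

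**Definition III.3.** A *system* on $m\ge2$ cells is a nonempty set of rules $\rho=(I,u,u',*)$, where:

- $I\subseteq[m]$ is one cell or two adjacent cells;
- $u,u'\in\Sigma^I$ each contain exactly one head, and contain the same number, zero or one, of counters;
- $*\in\{=,\ne\}$, and $\ne$ is allowed only if $I=\{m\}$.

An *edge* is a pair $(x,\rho)$ with $x\in\Sigma^m$ and $x_I=u$. Let $x^\rho$ be $x$ with $u$ replaced by $u'$. A coloring $f:\Sigma^m\to\mathbb Z_3$ *violates* the edge if $f(x)*f(x^\rho)$ is false.

The system is *satisfiable* if some coloring violates no edge with $|x|\le2$. A coloring is *$p$-bad* if it violates at least $2^m/p$ edges with $x$ proper.

A system has only $O(m)$ rules, since $\Sigma$ is fixed.

**Lemma III.4.** For every language in NEXP, there is a polynomial-time map from inputs to systems and polynomially bounded integers $p$ with the following properties. Yes-inputs give satisfiable systems. For no-inputs, every coloring is $p$-bad.

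The proof is in Appendix A.

### III-B Hiding a System in the Lost Observations

Divide $m\ell$ steps into $m$ consecutive *blocks* of length $\ell$.

**Lemma III.5.** There is an absolute constant $C\ge2$ for which the following holds. Given a system and integers $p,\ell\ge1$, one can construct, in time $\mathrm{poly}(m,p,\ell)$, a passive instance with $m\ell$ steps and a number
$$\Delta\ge(Cmp\ell/\kappa)^{-24}e^{-C\gamma^2\ell}.$$
The only reward is a $0/1$ reward at the last step. Moreover:

- (a) If the system is satisfiable, some strategy has expected payoff at least $1-\Delta$, with each agent using only her own observations.
- (b) If every coloring is $p$-bad, then for every fixed $D$ that meets all blocks, every strategy has expected payoff at most $1-8\Delta$.
- (c) If every coloring that does not depend on cell 1 is $p$-bad, then the bound in (b) holds for all $(m-1)$-forgetful strategies.

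The proof is in Appendix B. The two agents normally see the same random stream, and each block encodes one letter. Occasionally their streams differ by one rule. Shared observations can expose such a discrepancy, but it lasts at most $2\ell$ steps. They therefore typically change its likelihood by a factor of only $e^{O(\gamma^2\ell)}$, which is the source of the threshold.

### III-C Proofs of Theorems III.1 and III.2

Set $c=\alpha/(50+2C)$. Suppose that $H$ is large and
$$mp\le H^c,\qquad \ell\le c\gamma^{-2}\ln H.\tag{III.1}$$
Concatenate $M=\lfloor H/(m\ell)\rfloor$ independent episodes from Lemma III.5, and fill the remaining steps with zero rewards. Then
$$M\Delta\ge H(Cmp\ell/\kappa)^{-25}e^{-C\gamma^2\ell}\ge H^{1-\alpha/2}(C\ell/\kappa)^{-25}\ge H^{1-\alpha}.$$
In case (a) of the lemma, $J^*\ge M-M\Delta$.

Now suppose that, in each episode, $D$ meets all blocks with probability at least $1/2$. Condition on $D$ and on everything before a given episode. Any strategy then induces a strategy for that episode. Hence $J(g)\le M-4M\Delta$ for every $g$ in case (b), and for every $(m-1)$-forgetful $g$ in case (c).

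The condition on $D$ holds under $\mathrm{Per}(\ell)$. Under $\mathrm{Ber}(\delta)$ it holds, by a union bound, for
$$\ell=\lceil\delta^{-1}\ln(2m)\rceil\le2\delta^{-1}\ln(2m).\tag{III.2}$$

For Theorem III.1, take the system from Lemma III.4 and $v=M-\frac52M\Delta$. In part (a), choose a polynomially large $H\ge(mp)^{1/c}$ and put $\ell=\ell(H)$. In part (b), use (III.2) and a polynomially large $H\ge(2mp)^{(2/c)\max\{1,\gamma^2/\delta\}}$. In both cases (III.1) holds, which proves hardness. For membership in NEXP, guess the strategy tables and evaluate them exactly.

For Theorem III.2, put $X=H^{c\delta/(2\gamma^2)}$. We may assume $X>4$. Take $m=\lfloor X/2\rfloor$, $p=1$, and $\ell$ as in (III.2). Then (III.1) holds, and $W<X/4$ implies $W\le m-1$.

Use two head states, labeled 1 and 2. Equality rules move either head one cell to the left, leaving everything else unchanged. Inequality rules change label 1 to label 2 in cell $m$. The sum of the labels modulo 3 is a satisfying coloring.

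Now let $f$ ignore cell 1. Fix any bit string and place the counter in cell $m$. The two words with the head in cell 1 have the same color. They are connected by two equality paths and one inequality edge, so one of these edges is violated. There are $2^m$ bit strings, so $f$ is 1-bad. Thus every $W$-forgetful strategy falls short of $J^*$ by at least $3M\Delta>H^{1-\alpha}$. ∎

## IV. Solving Lossy LTC Provably

We next show that a long enough loss-free run makes all earlier losses irrelevant. Given $\epsilon\in(0,1]$, put
$$L=\left\lceil8\gamma^{-2}\ln(4\sqrt S\,H^2/\epsilon)\right\rceil.$$
Partition time into consecutive *phases*. A phase ends as soon as it contains $L$ consecutive steps without an outage, or at step $H$. The phase boundaries are common information.

**Theorem IV.1.** Suppose that outages are independent across steps, with given rational probabilities. Suppose also that, with probability at least $1-\epsilon/(4H)$, every phase contains at most $k$ outages. Then one can compute an $\epsilon$-team-optimal, $(k+1)L$-forgetful strategy, and $J^*$ to within $\epsilon/2$, in time
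$$\mathrm{poly}(|\mathcal L|)\,(2AO)^{C_1(k+1)L\,O^k}.$$
Here $|\mathcal L|$ is the input length and $C_1$ is an absolute constant.

The algorithm starts each phase from a belief computed from the preceding $L$ shared steps, and optimizes that phase exactly. The proof is in Appendix C.

**Corollary IV.2.** Fix $\gamma,S,A,O$, and let $\epsilon=1/H$.

- (a) Under $\mathrm{Per}(\ell)$ with $\ell\ge26\gamma^{-2}\ln H$, one can solve $\epsilon$-planning and find an $\epsilon$-team-optimal strategy in polynomial time.
- (b) The same holds under $\mathrm{Ber}(\delta)$ with $\delta\le H^{-\beta}$, for any fixed $\beta>0$.
- (c) Under $\mathrm{Ber}(\delta)$ with $\delta\le1/2$ and $H$ large, some $\epsilon$-team-optimal strategy is $W$-forgetful with $W\le100\gamma^{-2}H^{50\delta/\gamma^2}\ln^2H$.

*Proof.* Bounded horizons can be handled by enumeration, so assume that $H$ is large. Then $L\le25\gamma^{-2}\ln H$. In (a) we have $\ell>L$, so $k=1$ works.

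Under $\mathrm{Ber}(\delta)$, a phase has more than $k$ outages only if, $k+1$ times in succession, an outage occurs within the next $L$ steps. The probability that this happens in some phase is at most
$$H\bigl(1-(1-\delta)^L\bigr)^{k+1}.$$
We need this to be at most $1/(4H^2)$. In (b), bound it by $H(\delta L)^{k+1}$ and take $k+1=\lceil4/\beta\rceil$. In (c), use $(1-\delta)^L\ge H^{-50\delta/\gamma^2}$ and take $k+1=\lceil H^{50\delta/\gamma^2}\ln(4H^3)\rceil$. ∎

Theorem III.1(a) and Corollary IV.2(a) locate the threshold up to a factor independent of both $H$ and $\gamma$. Theorem III.2 and Corollary IV.2(c) do the same for the memory exponent.

## V. Concluding Remarks

Observability and a strictly QC structure do not make LTC tractable, even if almost every observation is shared. Tractability is restored by frequent loss-free runs of length $\Theta(\gamma^{-2}\log H)$.

We have not optimized the constants or the alphabet sizes of the hard instances. We leave open whether the threshold has a sharp constant, and the exact time complexity for loss rates between $H^{-\Omega(1)}$ and a constant. Our algorithm assumes a known model, and we do not address sample complexity.

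## Appendix A. Proof of Lemma III.4

By padding, it suffices to treat languages in $\mathrm{NTIME}(2^n)$. We use the following consequence of the main theorem of [10]. The queries there are projections, and hence affine.

**Fact A.1** [10]. For every language in $\mathrm{NTIME}(2^n)$, a polynomial-time algorithm maps each input to affine maps $q_1,\dots,q_t:\mathbb F_2^r\to\mathbb F_2^{r'}$ and a 3-CNF $\Phi$ on $t$ variables, with the following properties. For a yes-input, some $\pi:\mathbb F_2^{r'}\to\{0,1\}$ satisfies $\Phi(\pi(q_1z),\dots,\pi(q_tz))=1$ for all $z$. For a no-input, every $\pi$ satisfies this for at most half of all $z$.

### A-1 An Affine Coloring Problem

A *partial affine injection* is an injective affine map defined on an affine subspace.

**Lemma A.2.** In polynomial time one can compute partial affine injections $\varphi_1,\dots,\varphi_K$ of some $\mathbb F_2^N$, and a polynomially bounded $p_0$, such that:

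- for a yes-input, some $F:\mathbb F_2^N\to\mathbb Z_3$ has $F(z)\ne F(\varphi_kz)$ for all $k$ and all $z\in\operatorname{dom}\varphi_k$;
- for a no-input, every $F$ fails this condition, for some $k$, at $2^N/p_0$ or more points.

*Proof.* Order the $q_k$ by nondecreasing rank. The reduction of [14] turns $\Phi$ into a graph $G$ containing a triangle $P_0,P_1,P_2$ and vertices $F_1,\dots,F_t$. An assignment to these vertices with $P_a=a$ extends to a valid 3-coloring exactly when the $F_k$ are Boolean and satisfy $\Phi$.

Introduce a table $\mathbb F_2^r\to\mathbb Z_3$ for each vertex, with the following constraints.

1. $T(z)\ne T'(z)$ for every edge $TT'$ of $G$.
2. $P_a(z)=P_a(z+e)$ for $e$ in a basis of $\mathbb F_2^r$. Also $F_k(z)=F_k(z+e)$ for $e$ in a basis of the kernel of the linear part of $q_k$.
3. $F_{k'}(z)=F_k(\varphi z)$ whenever $k<k'$ and the images of $q_k,q_{k'}$ intersect. Here $\varphi$ is an affine injection on $q_{k'}^{-1}(\operatorname{im}q_k)$ with $q_k\circ\varphi=q_{k'}$.

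To compute $\varphi$, choose affine sections of both maps over the intersection of their images. Then inject the kernel for $q_{k'}$ into the kernel for $q_k$, whose dimension is at least as large.

For a yes-input, take $P_a\equiv a$ and $F_k=\pi\circ q_k$, and extend pointwise. All constraints hold.

For a no-input, suppose that each constraint fails at no more than $\theta2^r$ points. Consider a table in item 2. Translation by any vector in the relevant span changes the table on at most an $r\theta$ fraction of points. Averaging over that vector shows that the table differs from its coset-wise plurality on at most an $r\theta$ fraction.

So each $P_a$ is $r\theta$-close to a constant, and each $F_k$ is $r\theta$-close to $\pi_k\circ q_k$ for some $\pi_k:\operatorname{im}q_k\to\mathbb Z_3$. Set $\pi(y)=\pi_k(y)$ for the least $k$ with $y\in\operatorname{im}q_k$, and $\pi(y)=0$ if there is none. By item 3 and the injectivity of $\varphi$, each $F_{k'}$ is $t(r+1)\theta$-close to $\pi\circ q_{k'}$.

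Thus, outside a fraction $(|E(G)|+3r+t^2(r+1))\theta$ of points, the tables validly color $G$, use one fixed palette, and satisfy $F_k(z)=\pi(q_kz)$ for all $k$. Suppose that this fraction is below $1/2$. Rename the colors so that $P_a=a$, and replace the value 2 of $\pi$ by 0. The resulting proof contradicts Fact A.1. Hence $\theta\ge1/\mathrm{poly}$.

Next, eliminate each equality $T(z)=T'(\varphi z)$ using two new tables $U,U'$. On $\operatorname{dom}\varphi$, require that $U(z)\ne U'(z)$ and that both differ from $T(z)$ and from $T'(\varphi z)$. These five inequalities can be met exactly where the equality holds.

Finally, merge all tables into one by adding logarithmically many index bits. Each constraint becomes a partial affine injection, and $1/\theta$ grows by only a polynomial factor. ∎

### A-2 Making the Constraints Local

We use six instructions on $\mathbb F_2^N$: do nothing; rotate the coordinates; swap bits 1 and 2; flip bit 1; add bit 1 to bit 2; and test that bit 1 is zero, with undefined result otherwise.

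Each instruction $\iota$ can be carried out by applying partial injections $g_{\iota,j}$ to bits $(j,j+1)$, for $j=1,\dots,N-1$ in order. Rotation uses a swap for every $j$, and the other instructions act only at $j=1$. Let $g_{\iota,j}$ be the identity for $j\ge N$.

A partial affine injection factors into an invertible affine map, some zero tests, and another invertible affine map. By Gaussian elimination, it therefore has a program of polynomial length. For each $k$, let *lane 1* run a program for the identity restricted to $\operatorname{dom}\varphi_k$, and let *lane 2* run one for $\varphi_k$. Pad all programs to a common length $T\ge1$.

Take $m=N+K(T+1)$. The first $N$ cells hold the data. They are followed by $K$ *segments*. Segment $k$ has $T$ *instruction cells*, associated with the successive instructions of its two programs, and then one *exit cell*.

The head states are $\mathsf{trunk}$, $\mathsf{seek}_a$, $\mathsf{ready}_a$, $\mathsf{left}_{a,\iota}$ and $\mathsf{right}_{a,\iota}$, where $a\in\{1,2\}$ is the lane. Each move below gives an equality rule for every content of the cells involved that has one head and at most one counter.

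1. $\mathsf{seek}_a$ in a cell $j>1$ without the counter moves left. In the first cell of a segment, with the counter, it becomes $\mathsf{ready}_a$.
2. $\mathsf{ready}_a$ in an instruction cell with the counter becomes $\mathsf{left}_{a,\iota}$, where $\iota$ is that cell's lane-$a$ instruction. In an exit cell with the counter, it becomes $\mathsf{trunk}$.
3. $\mathsf{left}_{a,\iota}$ moves left, or becomes $\mathsf{right}_{a,\iota}$ if it is in cell 1.
4. $\mathsf{right}_{a,\iota}$ in a cell $j<m$ without the counter moves right and applies $g_{\iota,j}$, provided the result is defined. In an instruction cell with the counter, it moves right together with the counter and becomes $\mathsf{ready}_a$.
5. $\mathsf{trunk}$ in a cell $j<m$ with the counter moves right together with it.

The inequality rules change $\mathsf{seek}_1$ to $\mathsf{seek}_2$ in cell $m$.

**Yes-inputs.** Consider a word with one head and at most one counter. At most one move applies to it. The moves terminate, since the counter only advances and the head makes boundedly many passes between advances. If the terminal head is $\mathsf{trunk}$, color the word $F(z)$, where $z$ is the terminal data. Otherwise color it by the lane of the terminal head. This satisfies all equality edges on these words.

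Consider an inequality edge. If the counter is at the start of segment $k$ and the data $z$ lies in $\operatorname{dom}\varphi_k$, its endpoints get the distinct colors $F(z)$ and $F(\varphi_kz)$. In all other cases both runs get stuck, and the endpoints get colors 1 and 2.

Color a word with two heads and no counter by the sum of their lanes modulo 3, giving $\mathsf{trunk}$ lane 0. Moves without a counter preserve this sum, and inequality rules change it. No other word with at most two tokens has an edge. So the system is satisfiable.

**No-inputs.** Let $f$ be any coloring. For $y\in\mathbb F_2^{m-N}$, let $F_y(z)$ be the color of the word with bits $(z,y)$ and with both $\mathsf{trunk}$ and the counter in cell $m$. By Lemma A.2, at least $2^m/p_0$ triples $(k,z,y)$ have $z\in\operatorname{dom}\varphi_k$ and $F_y(z)=F_y(\varphi_kz)$.

For each such triple, take the inequality edge with bits $(z,y)$ and the counter at the start of segment $k$, together with the runs from its two endpoints. The runs end in words of the same color, so one of these $O(m^2)$ edges is violated.

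For fixed $k$ and a fixed position in this list of edges, the edge determines $(z,y)$, because all bit updates are injective. Each violated edge is therefore counted $O(Km^2)$ times. Thus $f$ is $p$-bad with $p=O(p_0Km^2)$. ∎

## Appendix B. Proof of Lemma III.5

### B-1 Construction

Let $R$ be the number of rules and $B=m\ell(|\mathcal Q|+1)$. The state space below has a size $S$ that is an absolute constant. Put
$$\Xi=1+4S\gamma^2,\qquad \lambda=\frac{\kappa}{256\,p\,\ell^2R^2B^2\,\Xi^{4\ell}},\qquad \eta=\frac{\lambda^3}{R},\qquad \Delta=2B^2\lambda^6.$$
Since $R=O(m)$, this $\Delta$ satisfies the stated bound. Also $B\lambda\le1/2$ and $\eta R\le1/2$.

**Letters.** Each step $h$ produces two letters $\xi_h^1,\xi_h^2$. At the start of block $j$, unless a rule continues from block $j-1$, each rule $(I,u,u',*)$ with $\min I=j$ *fires* with probability $\eta\lambda^{|u|}$. These alternatives are mutually exclusive. A rule that fires is active in the blocks indexed by $I$. Blocks with no active rule are *idle*.

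In an idle block, $\xi_h^1=\xi_h^2$, and the letters are independent over time. Each has a uniform bit, a counter with probability $\lambda$, and each head state with probability $\lambda$. These three components are independent.

In an active block $j$, choose a uniform step $t_j$ of the block. The bits of $\xi^1$ are uniform, subject to their sum over the block being the bit of $u_j$. Its only tokens are those of $u_j$, placed at $t_j$. The stream $\xi^2$ agrees with $\xi^1$ except at $t_j$. There it has the tokens of $u_j'$, and its bit is chosen to make its block sum equal to the bit of $u_j'$.

**States.** An idle step has state $\mathrm{idle}(\xi_h^1)$. In an active step, the state records the two letters, the triple $(u,u',*)$, which cell of the rule is current, the running bit sum, and whether $t_j$ has occurred.

This is a time-dependent Markov chain on a fixed state space. To sample $t_j$, choose the current step with probability one over the number of steps left in the block, if no step has been chosen yet.

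**Observations and reward.** Agent $i$ observes $(\xi_h^i,y_{i,h})$. Given the state $s_h$, the *noisy copies* $y_{1,h},y_{2,h}$ are independent with law
$$\mathcal N(y\mid s_h)=\gamma\mathbf 1[y=s_h]+(1-\gamma)/S.$$
Since $\mathcal N^\top(b-b')=\gamma(b-b')$, each agent's emission is $\gamma$-observable. For all states $s,s'$,
$$\sum_y\frac{\mathcal N(y\mid s')^2}{\mathcal N(y\mid s)}\le1+\frac{2S\gamma^2}{1-\gamma}\le\Xi.\tag{B.1}$$
Actions lie in $\mathbb Z_3$. The final reward is $\mathbf 1[a_1\ne a_2]$ if an inequality rule is active, and $\mathbf 1[a_1=a_2]$ otherwise.

### B-2 Proof of (a)

Each agent decodes block $j$ of her own stream into one letter. Its bit is the block sum. Its tokens are those of the first letter in the block that has any. At the last step she plays the color of the decoded word, using a satisfying coloring.

If no rule fires, the agents win. Two or more rules fire with probability at most $(\eta R)^2=\lambda^6$.

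If only $\rho$ fires, the decoded words are $x$ and $x^\rho$ for an edge $(x,\rho)$. The agents then win unless the idle blocks contain at least $3-|u|$ tokens, which has probability at most $(B\lambda)^{3-|u|}$. Since $|u|\in\{1,2\}$, the total failure probability is at most
$$\lambda^6+\sum_\rho\eta\lambda^{|u|}(B\lambda)^{3-|u|}\le\lambda^6+B^2\lambda^6\le\Delta.$$

### B-3 Proof of (b) and (c)

**Removing additional sharing.** Given $g$, let $g^\circ$ never share additionally, and act as $g$ would on a history without additional sharing. The two strategies act identically whenever $g$ sends nothing. Hence
$$1-J(g)\ge\Pr_g[\text{fail}]+\kappa\Pr_g[\text{send}]\ge\kappa\Pr_{g^\circ}[\text{fail}].\tag{B.2}$$

**Extracting colorings.** Choose an outage $d_j$ in each block $j$, and call all other steps *public*. Agent $i$'s *view* consists of both agents' observations at public steps and her own at the steps $d_j$. Her final action under $g^\circ$ is a function of this view.

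Sample a seed $\omega$ with the following components.

- For each public step, sample a token-free letter $\xi_h$ with a uniform bit, and two independent noisy copies of $\mathrm{idle}(\xi_h)$.
- For each agent $i$, block $j$ and letter $\sigma$, sample an independent noisy copy $y_{i,j,\sigma}$ of $\mathrm{idle}(\sigma)$.

A seed and a word $x\in\Sigma^m$ determine a simulated view for agent $i$. At public steps, use the seed. At $d_j$, give her $(\sigma,y_{i,j,\sigma})$, where $\sigma$ is $x_j$ with its bit shifted by the sum of the public bits of block $j$. Let $f_i^\omega(x)$ be her final action on this view.

In case (b), $f_1^\omega$ is $p$-bad. In case (c), the final action ignores the private observation at $d_1$, since $d_1\le m\ell-(m-1)$. So $f_1^\omega$ ignores cell 1, and is again $p$-bad.

**Comparing with the true process.** Say that an idle block $j$ *encodes* $x_j$ if its bit sum is the bit of $x_j$, and its only tokens are those of $x_j$, placed at $d_j$. For proper words $x$ and their edges $(x,\rho)$, define the following events.

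- $E_x$: no rule fires, and every block $j$ encodes $x_j$.
- $E_{x,\rho}$: only $\rho$ fires, $t_j=d_j$ for all $j\in I$, and every other block $j$ encodes $x_j$.

These events are pairwise disjoint. No rule fires with probability at least $1/2$, and only $\rho$ fires with probability at least $\eta\lambda^{|u|}/2$. A specified pattern of $i$ tokens in the idle blocks has probability at least $\lambda^i(1-B\lambda)$. Thus, with $w=\lambda^22^{-m}/4$,
$$\Pr[E_x]\ge w,\qquad\Pr[E_{x,\rho}]\ge w\eta/\ell^2.$$

Given either event, the public bits are independent and uniform. Given $E_x$, the pair of true views has exactly the law of the simulated views for $(x,x)$.

Given $E_{x,\rho}$, the letters have the law of those simulated for $(x,x^\rho)$. Only the noisy copies in the active blocks have a different law. The true law is therefore obtained by reweighting $\omega$ by
$$\Lambda_\rho(\omega)=\prod_{i=1}^2\ \prod_{h\text{ active}}\frac{\mathcal N(y_{i,h}\mid s_h)}{\mathcal N(y_{i,h}\mid\mathrm{idle}(\xi_h^i))}.$$
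Here $y_{i,h}$ is the copy used in the simulated view, and $s_h$ is the true active state. The active letters and states are determined by $\rho$ and the public bits. In particular, $\Lambda_\rho$ does not depend on the rest of $x$.

There are at most $4\ell$ factors, and they are independent given the public bits. So (B.1) gives $\mathbb E_\omega[1/\Lambda_\rho]\le\Xi^{4\ell}$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$\Lambda_\rho(\omega)\ge\tau:=\frac1{2R\,\Xi^{4\ell}}\quad\text{for every }\rho.\tag{B.3}$$

**Counting failures.** Let $N_0(\omega)$ be the number of proper words on which $f_1^\omega$ and $f_2^\omega$ differ. Let $N_1(\omega)$ be the number of edges with $x$ proper for which $f_1^\omega(x)*f_2^\omega(x^\rho)$ is false.

An edge with $x$ proper that $f_1^\omega$ violates is either counted in $N_1$, or has $x^\rho$ counted in $N_0$. Each word equals $x^\rho$ for at most $R$ edges. Since $f_1^\omega$ is $p$-bad,
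$$N_1+RN_0\ge2^m/p.$$
Using $R\eta\tau/\ell^2\le1$, we obtain
$$\Pr_{g^\circ}[\text{fail}]\ge w\,\mathbb E_\omega\!\left[\mathbf 1_{\text{(B.3)}}\Bigl(N_0+\frac{\eta\tau}{\ell^2}N_1\Bigr)\right]\ge\frac{w\eta\tau2^m}{2\ell^2p}=\frac{\lambda^5}{16\,p\,\ell^2R^2\,\Xi^{4\ell}}=\frac{8\Delta}{\kappa}.$$
Together with (B.2), this proves (b) and (c). ∎

## Appendix C. Proof of Theorem IV.1

### C-1 Filter Stability

We need a form of the belief contraction of [3]. The bound there would give our upper bounds with $\gamma^{-4}$ in place of $\gamma^{-2}$, and different constants. For completeness, we prove the auxiliary bound that we use. See [15] for another variance-based approach to filter stability.

**Lemma C.1.** Consider $L$ consecutive steps in which the actions are deterministic functions of the observations made in those steps. Let $b^s$ be the resulting posterior of the next state when the initial state is $s$, and let $\hat b$ be the posterior from the uniform prior. Then, in expectation over trajectories from $s$,
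$$\mathbb E_s\|b^s-\hat b\|_1\le\sqrt S\,e^{-\gamma^2L/8}.$$

*Proof.* Use the uniform prior, and let $Y$ indicate that the initial state is $s$. At any stage, let $b$ be the posterior of the current state. Define
$$\zeta(x)=\mathbb E[Y\mid\text{current state }x,\text{ observations so far}],\qquad v=\operatorname{Var}_b(\zeta).$$
Initially $v\le1/S$. A transition replaces $\zeta$ by a conditional expectation of itself, so it does not increase $v$.

An observation $o$ leaves $\zeta$ unchanged and replaces $b$ by $b_o$, giving a new variance $v'$. If $v=0$, then $v'=0$. Otherwise put $f=(\zeta-\mathbb E_b\zeta)/\sqrt v$, $P=\mathbb O_h^\top b$ and $Z=\mathbb O_h^\top(bf^2)$. Both $P$ and $Z$ are distributions, and
$$v'/v=Z(o)/P(o)-(\mathbb E_{b_o}f)^2.$$

If $\mathbb E_b|f|\ge1/2$, then $\mathbb E_o|\mathbb E_{b_o}f|=\|\mathbb O_h^\top(bf)\|_1\ge\gamma/2$, because $bf$ sums to zero. Hence $\mathbb E_o[v'/v]\le1-\gamma^2/4$.

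Otherwise $\mathrm{TV}(b,bf^2)=1-\mathbb E_b\min\{1,f^2\}\ge1/2$, so $\mathrm{TV}(P,Z)\ge\gamma/2$. Then
$$\mathbb E_o\sqrt{v'/v}\le\sum_o\sqrt{P(o)Z(o)}\le\sqrt{1-\mathrm{TV}(P,Z)^2}\le\sqrt{1-\gamma^2/4}.$$

In both cases $\mathbb E_o\sqrt{v'}\le e^{-\gamma^2/8}\sqrt v$. After $L$ steps, Bayes' rule gives
$$\Pr[Y=1\mid\text{observations}]\,\|b^s-\hat b\|_1=\mathbb E_b|\zeta-\mathbb E_b\zeta|\le\sqrt v.$$
Taking expectations yields $S^{-1}\mathbb E_s\|b^s-\hat b\|_1\le S^{-1/2}e^{-\gamma^2L/8}$. ∎

### C-2 A Relaxed Problem

Define $\mathcal L^+$ by three changes.

1. At the start of each phase, all earlier observations are revealed for free.
2. The only additional sharing is to pay $\kappa$ and reveal all observations lost so far in the current phase.
3. At the $(k+1)$-st outage of a phase, the process stops with no further payoff.

Until it stops, $\mathcal L^+$ can simulate any strategy of $\mathcal L$ with the same payoffs, since it provides at least as much information at the same price. It stops early with probability at most $\epsilon/(4H)$. Writing $J^+$ for its objective, we get
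$$J^*\le\max_gJ^+(g)+\epsilon/4.\tag{C.1}$$

A *plan* is a joint strategy for one phase that uses only information generated in that phase. A strategy in $\mathcal L^+$ chooses a plan from the full history at each phase start.

For a phase starting at $t>1$, let $w_t$ consist of the observations and shared actions of the preceding $L$ steps. These steps have no outage, so $w_t$ is also common information in $\mathcal L$. Let $\hat b_t(w_t)$ be the belief on $s_t$ obtained by filtering $w_t$ from the uniform prior, defined arbitrarily on impossible windows. Put $\hat b_1=\mu_1$.

By backward induction, define
$$Q_t(s,\psi)=\mathbb E\bigl[\text{phase payoff}+\hat V_{t'}(w_{t'})\mid s_t=s,\ \text{plan }\psi\bigr],$$
$$\hat V_t(w)=\max_\psi\langle\hat b_t(w),Q_t(\cdot,\psi)\rangle.$$
Here $t'$ is the start of the next phase, and the continuation is zero if the process has ended. Note that $|Q_t|\le H$. Let $\hat g$ choose a maximizing plan at each phase start.

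### C-3 Accuracy and Running Time

Fix any strategy $g$ in $\mathcal L^+$. Let $b_t$ be the true posterior of $s_t$ given the full history before step $t$.

For fixed $t>L$, condition on $D$ and on the history before step $t-L$. The actions in the next $L$ steps are then functions of their observations. Moreover, $b_t$ is the posterior average of the beliefs $b^{s_{t-L}}$. Convexity and Lemma C.1 give
$$\mathbb E\bigl[\mathbf 1[\text{a phase starts at }t]\,\|b_t-\hat b_t\|_1\bigr]\le\frac{\epsilon}{4H^2}.$$

Let $\psi_t$ be the plan chosen at a phase start $t$. Telescoping gives
$$J^+(g)-\hat V_1=\mathbb E\sum_{\text{phase starts }t}\bigl(\langle b_t,Q_t(\cdot,\psi_t)\rangle-\hat V_t(w_t)\bigr).$$
Replacing each $b_t$ by $\hat b_t$ changes the right side by at most $\epsilon/4$. After this replacement every summand is nonpositive, and every summand is zero for $\hat g$. Therefore $J^+(g)\le\hat V_1+\epsilon/4$ for all $g$, and $J^+(\hat g)\ge\hat V_1-\epsilon/4$.

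The strategy $\hat g$ never uses the freely revealed observations, so it can be run in $\mathcal L$. If a phase reaches $k+1$ outages, let it play fixed actions silently from then on. This earns a nonnegative payoff. With (C.1),
$$\hat V_1-\epsilon/4\le J(\hat g)\le J^*\le\hat V_1+\epsilon/2.$$
Before stopping, each phase lasts at most $(k+1)L$ steps. Hence $\hat g$ is $(k+1)L$-forgetful.

It remains to compute the maxima. There are at most $H(AO)^L$ pairs $(t,w)$. For each, use the coordinator's decision tree [13]. At each step the coordinator sees the new common data and decides whether to share. It then chooses, for each agent, a map from her at most $k$ lost observations to an action.

Deterministic coordinator strategies generate exactly the plans, so backward induction on this tree finds a maximizing plan. There are at most $A^{O^k}$ joint choices of maps. Including the observed data, the branching per step is at most $(2AO)^{C_2O^k}$ for an absolute constant $C_2$. The depth is at most $(k+1)L$.

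At each node we maintain the joint law of the current state and the lost observations, which has at most $SO^k$ entries. The whole computation is backward induction in a finite acyclic decision process, and takes time polynomial in its description. This gives the stated bound. ∎
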